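# WHEN THE SHRINKING PROJECTION CAN BE OMITTED IN THE CONSTRAINED SPLIT NULL POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a bounded linear operator from a Hilbert space into a smooth, strictly convex and reflexive Banach space. We ask for which $T$ the CQ-type iteration for the problem $x\in C$, $0\in B(Tx)$ converges strongly for all consistent data, with no shrinking projection step. For every closed convex set $C$, with $B$ ranging over subdifferentials, we give a necessary and sufficient condition involving only $C$ and the kernel of $T$. Suppose next that $C$ is the positive cone of $L^2$ and that $T(C)$ contains no infinite-dimensional subspace, as happens when $T$ is injective, positive or of finite rank. Then strong convergence holds for all maximal monotone $B$ if and only if the cone $T(C)$ is finitely generated. If $T$ is not surjective, the same criteria apply to the CQ algorithm for the split feasibility problem.

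2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 47H09, 46B42.

*Keywords and phrases*: split common null point problem, CQ algorithm, shrinking projection algorithm, strong convergence, positive cone, finitely generated cone.

## 1. Introduction

Let $H$ be a real Hilbert space, $X$ a real Banach space and $T:H\to X$ a nonzero bounded linear operator. Given maximal monotone operators $A$ on $H$ and $B$ on $X$, the split common null point problem asks for a point of $A^{-1}0\cap T^{-1}(B^{-1}0)$ (see [9, 20]). When $A$ and $B$ are the normal cone operators of closed convex sets $C$ and $D$, it becomes the split feasibility problem of Censor and Elfving [10]. The standard method for that problem is Byrne's CQ algorithm [8], which converges weakly [21]. Strong convergence is usually obtained by adding a step which returns to the starting point. Following Takahashi and Yao [20], Dadashi did this with a shrinking projection.

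**Theorem 1.1** [12, Theorem 3.1]. *Let $X$ be smooth and uniformly convex with duality mapping $J_X$. Write $J_\lambda$ for the resolvent of $A$ and $Q_\mu$ for the metric resolvent of $B$, and assume that $F=A^{-1}0\cap T^{-1}(B^{-1}0)$ is nonempty. Starting from $x_1\in H$ and $C_1=H$, put*
$$
\begin{cases}
z_n=J_{\lambda_n}(x_n-\lambda_nT^*J_X(Tx_n-Q_{\mu_n}Tx_n)),\\
y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\
C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\\
x_{n+1}=P_{C_n}x_1.
\end{cases}
$$
*Then $x_n\to P_Fx_1$ in norm, provided that $\|T\|\le2\alpha_n\le a<2$, $\mu_n\ge b>0$ and $0<c\le\lambda_n<1$.*

The added step is a projection onto an ever longer list of half-spaces, so one would like to know when it is needed. In image recovery, tomography and radiation therapy planning, $A$ expresses a fixed constraint $C$, typically nonnegativity. The operator $T$ is fixed by the apparatus, and $B$ varies with the data. We therefore take $J_\lambda=P_C$, remove the shrinking step and study the iteration
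$$
\begin{cases}
u_n=J_X(Tx_n-Q_{\mu_n}Tx_n),\\
z_n=P_C(x_n-\lambda_nT^*u_n),\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n.
\end{cases}\tag{1.1}
$$
For which pairs $(C,T)$ does (1.1) converge strongly for all consistent data?

Hundal [13] constructed a hyperplane and a cone whose alternating projections do not converge in norm. His example has been simplified [4, 16], and there are related examples for other algorithms [5, 7]. These concern specially designed configurations and do not say what happens for a prescribed pair $(C,T)$. The closest positive results go back to Bauschke and Borwein.

**Theorem 1.2** [2], [6, Theorem 3.13]. *Let $M$ be a closed affine subspace of finite codimension which meets the positive cone of a Hilbert lattice. The alternating projections between the two sets converge in norm if $M$ is a hyperplane, or if no nonzero positive vector is normal to $M$.*

Further sufficient conditions appear in [1, 6]. In these results $T$ has finite rank and $D$ is a single point.

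We obtain conditions which are both necessary and sufficient. They hold for the parameters in Definition 2.3, which include fixed and self-adaptive step sizes and require $\{\mu_n\}$ to be bounded.

Theorem 3.1 treats arbitrary $C$ and $T$, with $B$ ranging over subdifferentials. It shows that the answer depends only on $C$ and $\ker T$. In particular, it is not affected by preconditioning or by the geometry of $X$. If $T$ is not surjective, a failure can always be realised by the CQ algorithm itself.

Theorem 3.4 answers the question for the positive cone $H_+$ of $L^2$ and all maximal monotone $B$, provided that $T(H_+)$ contains no infinite-dimensional subspace. In this case, *the shrinking step can always be omitted if and only if $T(H_+)$ is finitely generated*. Both cases of Theorem 1.2 give finitely generated cones. So do finitely many strip integrals, whereas the two moments $\int_0^1x(t)\,dt$ and $\int_0^1tx(t)\,dt$ do not. Without the proviso, the cone $T(H_+)$ does not determine the answer (Remark 3.9).

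Theorem 3.6 settles two further cases. In the first, $C$ is arbitrary and $\ker T$ is finite-dimensional. In the second, $C=H_+$ and $(\ker T)^\perp$ contains no nonzero positive function.

## 2. Preliminaries

From now on, $X$ is smooth, strictly convex and reflexive, and $C\subset H$ is nonempty, closed and convex. We put
$$
N=\ker T,\qquad V=N^\perp,
$$
so that $T^*X^*\subset V$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. A closed set is *boundedly compact* if its bounded subsets are relatively compact in norm.

For a maximal monotone operator $B:X\to2^{X^*}$ and $\mu>0$, the metric resolvent $Q_\mu y$ is the unique $w$ with $J_X(y-w)\in\mu Bw$ (see [11, Ch. 5]). We call $B$ *consistent* if $F=C\cap T^{-1}(B^{-1}0)$ is nonempty. The indicator function of a closed convex set $D$ is written $\iota_D$. For $B=\partial\iota_D$ we have $Q_\mu=P_D$, and (1.1) is the CQ algorithm with relaxation.

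All cones are convex and contain $0$. The *lineality space* of a cone $\Gamma$ is $\Gamma\cap(-\Gamma)$. A cone is *finitely generated* if it consists of the nonnegative combinations of finitely many vectors. In finite dimensions, this holds exactly when it is an intersection of finitely many closed half-spaces [18, Theorem 19.1].

**Lemma 2.1** (Mirkil [17]; see also [14]). *A closed cone in a finite-dimensional Euclidean space is finitely generated if its orthogonal projection onto every two-dimensional subspace is closed.*

**Lemma 2.2** (Grothendieck; see [19, Theorem 5.2]). *If $\sigma$ is a finite measure, every closed subspace of $L^2(\sigma)$ which is contained in $L^\infty(\sigma)$ is finite-dimensional.*

**Definition 2.3.** Let $0<\theta<1$. A *$\theta$-orbit* of $B$ is a sequence generated by (1.1) with $x_1\in C$ and
$$
0\le\alpha_n\le1-\theta,\quad \theta\le\mu_n\le\theta^{-1},\quad\lambda_n\ge\theta,\quad
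\lambda_n\|T^*u_n\|^2\le2(1-\theta)(1+\alpha_n)\|u_n\|^2. \tag{2.1}
$$
An *orbit* is a $\theta$-orbit for some $\theta$.

Condition (2.1) allows every constant step $0<\lambda<2/\|T\|^2$, so orbits exist from every point of $C$. It also allows the self-adaptive steps $\lambda_n=\rho\|u_n\|^2/\|T^*u_n\|^2$ with $0<\rho<2$ (see [15]). If $\{\mu_n\}$ is bounded, it includes the parameters of Theorem 1.1, for which $\lambda_n\|T\|^2\le4\alpha_n^2\le a(1+\alpha_n)$.

We consider three properties of the pair $(C,T)$.

- **(M)** Every orbit of every consistent maximal monotone operator converges strongly.
- **(S)** Every orbit of every consistent operator $\partial g$, with $g$ proper, convex and lower semicontinuous, converges strongly.
- **(CQ)** Every orbit of every consistent operator $\partial\iota_D$ converges strongly.

Clearly (M) implies (S), and (S) implies (CQ). The next two lemmas are forms of the usual Fejér estimate.

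**Lemma 2.4.** *Let $\{x_n\}$ be a $\theta$-orbit of $B$. Put $w_n=Q_{\mu_n}Tx_n$ and $\tau_n=2(1-\alpha_n)\lambda_n\ge2\theta^2$. For every $q\in C$,*
$$
\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\tau_n\bigl(\theta\|u_n\|^2+\langle w_n-Tq,u_n\rangle\bigr). \tag{2.2}
$$
*If $B$ is consistent, then $\{x_n\}$ converges weakly to a point of $F$, and it converges strongly as soon as some subsequence does.*

*Proof.* Expanding the square gives
$$
\|x_{n+1}-q\|^2=\|x_n-q\|^2-(1-\alpha_n)\bigl[(1+\alpha_n)\|x_n-z_n\|^2+2\langle x_n-z_n,z_n-q\rangle\bigr].
$$
The variational inequality for $P_C$ gives
$$
\langle x_n-z_n,z_n-q\rangle\ge\lambda_n\langle Tx_n-Tq,u_n\rangle-\lambda_n\|T^*u_n\|\,\|x_n-z_n\|.
$$
Minimising over $\|x_n-z_n\|$ and using (2.1), we see that the square bracket is at least
$$
2\lambda_n\langle Tx_n-Tq,u_n\rangle-\frac{\lambda_n^2\|T^*u_n\|^2}{1+\alpha_n}
\ge2\lambda_n\bigl(\langle Tx_n-Tq,u_n\rangle-(1-\theta)\|u_n\|^2\bigr).
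$$
Since $\langle Tx_n-w_n,u_n\rangle=\|u_n\|^2$, this proves (2.2).

If $q\in F$, monotonicity gives $\langle w_n-Tq,u_n\rangle\ge0$. Hence $\|x_n-q\|$ is nonincreasing and $\|Tx_n-w_n\|=\|u_n\|\to0$. If $x_{n_i}\rightharpoonup z$, then $z\in C$ and $w_{n_i}\rightharpoonup Tz$, while $u_{n_i}/\mu_{n_i}\in Bw_{n_i}$ tends to zero in norm. By maximality, $z\in F$. The remaining assertions follow from Fejér monotonicity [3, Theorem 5.5]. $\square$

For a proper convex lower semicontinuous function $g:X\to[0,\infty]$, define
$$
\varphi_g(x)=\inf_{y\in X}\{g(y)+\|y-Tx\|^2\}\qquad(x\in H).
$$
This function is convex and bounded on bounded sets, so it is continuous and weakly lower semicontinuous. It is constant on cosets of $N$, and $\varphi_g(x)=0$ if and only if $g(Tx)=0$.

**Lemma 2.5.** *Let $\partial g$ be consistent, with $\min g=0$, and let $\{x_n\}$ be a $\theta$-orbit of $\partial g$. For every $q\in C$,*
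$$
\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\tau_n\Bigl(\frac\theta2\varphi_g(x_n)-\frac1\theta\varphi_g(q)\Bigr). \tag{2.3}
$$
*In particular, $\sum_n\tau_n\varphi_g(x_n)<\infty$ and $\varphi_g(x_n)\to0$.*

*Proof.* Since $u_n\in\mu_n\partial g(w_n)$, every $y\in X$ satisfies
$$
\langle w_n-Tq,u_n\rangle\ge\mu_n(g(w_n)-g(y))-\frac\theta2\|u_n\|^2-\frac1{2\theta}\|y-Tq\|^2.
$$
Insert this in (2.2), use $g(w_n)+\|u_n\|^2\ge\varphi_g(x_n)$ and the bounds on $\mu_n$, and optimise over $y$. The last assertion follows by taking $q\in F$. $\square$

The following variant of quasi-Fejér monotonicity refers only to $C$ and $N$.

**Definition 2.6.** For a bounded sequence $\{q_k\}\subset C$, put
$$
K_k=\overline{\operatorname{co}}\{q_j:j\ge k\},\qquad \ell_k(x)=\|x-q_{k+1}\|^2-\|x-q_k\|^2.
$$
We call $\{q_k\}$ a *guide* for $(C,N)$ if there are $\eta_k\ge0$ with $\sum_k\eta_k<\infty$ and
$$
\ell_k(x)\le\eta_k(1+\|x\|)\quad\text{for all }x\in C\cap(K_k+N). \tag{2.4}
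$$

Note that each $\ell_k$ is a continuous affine function.

## 3. Main results

We first show that guides account for every failure of (S). We then construct guides from the geometry of $C$ and $N$. The device of lifting a sequence to rapidly decreasing heights, used in the first proof, comes from Hundal [13].

**Theorem 3.1.** *The pair $(C,T)$ has property* (S) *if and only if every guide for $(C,\ker T)$ converges strongly. If $T(H)\ne X$, these conditions are also equivalent to* (CQ).

*If some guide does not converge strongly, there is a single consistent operator $B=\partial g$ with the following property. For every $\theta\in(0,1)$, there is a nonempty relatively open subset of $C$ from which no $\theta$-orbit of $B$ converges strongly. If $T(H)\ne X$, one can take $g=\iota_D$ with $D$ weakly compact and convex.*

*Proof.* Suppose that every guide converges strongly. Let $\{x_n\}$ be a $\theta$-orbit of a consistent operator $\partial g$. We may assume that $\min g=0$, and we write $\varphi=\varphi_g$. If $\varphi(x_n)=0$ for some $n$, then (2.3) with $q=x_n$ shows that the orbit is eventually constant.

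Otherwise, put $n_1=1$ and let $n_{k+1}$ be the first $n>n_k$ with $\varphi(x_n)\le\varphi(x_{n_k})$. This index exists because $\varphi(x_n)\to0$. Put $q_k=x_{n_k}$. For $x\in C\cap(K_k+N)$,
$$
\varphi(x)\le\varphi(q_k)\le\varphi(x_n)\qquad(n_k\le n<n_{k+1}).
$$
Summing (2.3) with $q=x$ gives
$$
\ell_k(x)\le\frac1\theta\sum_{n=n_k}^{n_{k+1}-1}\tau_n\varphi(x_n).
$$
The right-hand side is summable in $k$. Thus $\{q_k\}$ is a guide and converges strongly. By Lemma 2.4, so does $\{x_n\}$. This proves (S).

It remains to prove the second paragraph of the theorem, which gives all the other implications. Let $\{q_k\}$ be a guide which does not converge strongly. Put
$$
R=1+\sup_k\|q_k\|,\qquad\eta_k'=(1+R)\eta_k+2^{-k}.
$$

*Step 1: functions associated with lifted sets.* Let $G\subset H\times[0,1]$ be nonempty, weakly compact and convex. If $T(H)=X$, define
$$
g_G(y)=\inf\{t:(x,t)\in G,\ Tx=y\},
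$$
where $\inf\emptyset=\infty$. If $T(H)\ne X$, fix a unit vector $y_0\notin T(H)$ and define instead
$$
g_G=\iota_D,\qquad D=\{Tx+ty_0:(x,t)\in G\}.
$$
In both cases, the epigraph of $g_G$ is the sum of a weakly compact convex set and a vertical ray. Hence $g_G$ is proper, convex, lower semicontinuous and nonnegative. Write $\varphi_G=\varphi_{g_G}$. In both cases:

1. if $G\subset G'$, then $\varphi_{G'}\le\varphi_G$;
2. if $(x,t)\in G$, then $\varphi_G(x)\le t$;
3. $\varphi_G(x)=0$ if and only if $(x',0)\in G$ for some $x'\in x+N$.

In the second case, (2) holds because $t^2\le t$, and (3) holds because $Tx=Tx'+ty_0$ forces $t=0$.

*Step 2: choice of the heights.* Suppose that $\varepsilon_1,\dots,\varepsilon_{k-1}\in(0,1]$ have been chosen. The set
$$
G_k=\operatorname{co}\bigl(\{(q_j,\varepsilon_j):j<k\}\cup(K_k\times[0,1])\bigr)
$$
is weakly compact and meets $H\times\{0\}$ in $K_k\times\{0\}$. By (3), the zero set of $\varphi_{G_k}$ is $K_k+N$. By (2.4), this zero set misses the weakly compact set
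$$
Z_k=\{x\in C:\|x\|\le R,\ \ell_k(x)\ge\eta_k'\}.
$$
Weak lower semicontinuity gives $\delta_k\in(0,1]$ such that $\varphi_{G_k}>\delta_k$ on $Z_k$. Put $\varepsilon_k=\delta_k/k$.

Now let $G=\overline{\operatorname{co}}\{(q_k,\varepsilon_k):k\ge1\}$, $g=g_G$ and $\varphi=\varphi_G$. If $p$ is a weak cluster point of $\{q_k\}$, then $p\in C$ and $(p,0)\in G$. Thus $g(Tp)=0=\min g$, and $\partial g$ is consistent. Since $G\subset G_k$ for every $k$, properties (1) and (2) give
$$
\varphi(q_k)\le\delta_k/k \tag{3.1}
$$
and
$$
x\in C,\quad\|x\|\le R,\quad\varphi(x)\le\delta_k\quad\Longrightarrow\quad\ell_k(x)\le\eta_k'. \tag{3.2}
$$

*Step 3: orbits follow the guide.* Choose $0<\rho<1$ with
$$
2\rho<\limsup_{j,k\to\infty}\|q_j-q_k\|.
$$
Given $\theta$, choose $m\ge2/\theta^2$ with $\sum_{k\ge m}\eta_k'\le\rho^2/2$. Let $\{x_n\}$ be any $\theta$-orbit of $\partial g$ with $\|x_1-q_m\|^2<\rho^2/2$.

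Put $n_{m-1}=1$. For $k\ge m$, let $n_k$ be the first $n\ge n_{k-1}$ with $\varphi(x_n)\le\delta_k$. It exists by Lemma 2.5. If $n_{k-1}\le n<n_k$, then (3.1) gives
$$
\frac\theta2\varphi(x_n)>\frac\theta2\delta_k\ge\frac1\theta\varphi(q_k).
$$
Hence, by (2.3),
$$
\|x_{n_k}-q_k\|\le\|x_{n_{k-1}}-q_k\|. \tag{3.3}
$$

We claim that, for all $k\ge m$,
$$
\|x_{n_k}-q_k\|^2\le\frac{\rho^2}2+\sum_{i=m}^{k-1}\eta_i'\le\rho^2. \tag{3.4}
$$
For $k=m$, this follows from (3.3). If it holds for $k$, then $\|x_{n_k}\|\le R$, and (3.2) gives
$$
\|x_{n_k}-q_{k+1}\|^2\le\|x_{n_k}-q_k\|^2+\eta_k'.
$$
Together with (3.3) for $k+1$, this proves the claim.

The indices $n_k$ are nondecreasing. If $\{x_n\}$ converged strongly, then so would $\{x_{n_k}\}$, and (3.4) would give $\limsup_{j,k\to\infty}\|q_j-q_k\|\le2\rho$. This contradicts the choice of $\rho$. $\square$

We turn to the nonnegativity constraint. In Lemmas 3.2 and 3.3, $H=L^2(\nu)$ for an arbitrary measure $\nu$ and $C=H_+=\{x:x\ge0\}$, so that $P_Cx=x^+$. For a closed subspace $U\subset V$, put
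$$
\Gamma_U=P_U(H_+).
$$
The dual cone of $\Gamma_U$ in $U$ is $U\cap H_+$.

**Lemma 3.2.** *Suppose that every guide for $(H_+,N)$ converges strongly. If $U\subset V$ is a closed subspace and the lineality space of $\Gamma_U$ is finite-dimensional, then $\Gamma_U$ is closed.*

*Proof.* If $L$ is the lineality space, then $\Gamma_U=L\oplus\Gamma_{U\cap L^\perp}$ and the second summand has lineality space $\{0\}$. We may therefore assume that $L=\{0\}$.

Put $Z=H_+\cap U^\perp$. If $z\in Z$ and $E$ is measurable, then $P_U(z1_E)=-P_U(z1_{E^c})$ belongs to $L$ and so vanishes. Hence $\int_Ezu\,d\nu=0$ for all $E$ and all $u\in U$, that is, $zu=0$ almost everywhere. In particular,
$$
|u|\perp Z\quad\text{for every }u\in U. \tag{3.5}
$$
Note also that $P_Uq\ne0$ whenever $q\in H_+\setminus\{0\}$ and $q\perp Z$.

Suppose that there is a unit vector $b\in\overline{\Gamma_U}\setminus\Gamma_U$. Then $\langle b,x\rangle>0$ for some $x\ge0$, so $b^+\ne0$. Starting from $q_1=b^+$, define
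$$
r_k=\|P_Uq_k\|,\quad c_k=\frac{\langle b,q_k\rangle}{r_k},\quad d_k=b-\frac{c_k}{r_k}P_Uq_k,\quad
q_{k+1}=\Bigl(q_k+\frac{r_k}kd_k\Bigr)^+.
$$
We have $d_k\in U$, $d_k\perp q_k$ and $\|d_k\|^2=1-c_k^2\le1$. Since $q_{k+1}\ge q_k+(r_k/k)d_k$ and $q_k\ge0$, we get $\langle q_{k+1},q_k\rangle\ge\|q_k\|^2$. Therefore
$$
\|q_k\|^2\le\|q_{k+1}\|^2\le(1+k^{-2})\|q_k\|^2. \tag{3.6}
$$
By (3.5) and induction, $q_k\perp Z$. Thus $r_k>0$ at every step, and the sequence is well defined and bounded.

We show that $\{c_k\}$ is positive and nondecreasing. Clearly $c_1>0$. Assume that $c_k>0$ and put $\Delta=q_{k+1}-q_k$. The variational inequality for the projection gives $\langle d_k,\Delta\rangle\ge k\|\Delta\|^2/r_k$. Moreover,
$$
r_{k+1}\le\frac{r_k^2+r_{k+1}^2}{2r_k}\le r_k+\frac{\langle P_Uq_k,\Delta\rangle}{r_k}+\frac{\|\Delta\|^2}{2r_k}.
$$
It follows that
$$
\langle b,q_{k+1}\rangle-c_kr_{k+1}\ge\langle d_k,\Delta\rangle-\frac{c_k\|\Delta\|^2}{2r_k}\ge0,
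$$
so $c_{k+1}\ge c_k$.

For $j\ge k$ we now have $\langle d_k,q_j\rangle\ge(c_j-c_k)r_j\ge0$. Since $d_k\perp N$, it follows that $\langle d_k,x\rangle\ge0$ for all $x\in K_k+N$. If also $x\ge0$, then
$$
\|x-q_{k+1}\|^2\le\Bigl\|x-q_k-\frac{r_k}kd_k\Bigr\|^2\le\|x-q_k\|^2+\frac{r_k^2}{k^2}.
$$
Thus $\{q_k\}$ is a guide, and by hypothesis $q_k\to q$ for some $q\in H_+$.

By (3.6), $q\ne0$, and clearly $q\perp Z$. Hence $r_k\to r>0$, $c_k\to c>0$ and $d_k\to d=b-(c/r)P_Uq$. For every $x\ge0$,
$$
\langle q_{k+1},x\rangle\ge\langle q_k,x\rangle+\frac{r_k}k\langle d_k,x\rangle.
$$
As $\{q_k\}$ is bounded and $\sum1/k=\infty$, this forces $\langle d,x\rangle\le0$. So $d$ is nonpositive on $\overline{\Gamma_U}$, and in particular $1-c^2=\langle d,b\rangle\le0$. Therefore $c=1$ and $b=P_U(q/r)\in\Gamma_U$, a contradiction. $\square$

**Lemma 3.3.** *If every guide for $(H_+,N)$ converges strongly, then $V\cap H_+$ is finitely generated.*

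*Proof.* By Lemma 3.2, $\Gamma_U$ is closed for every finite-dimensional $U\subset V$.

Suppose that $V\cap H_+$ contains an infinite linearly independent sequence of unit vectors $f_i$. Let $E$ be their closed span and put $f=\sum_i2^{-i}f_i$. Every $u\in E$ vanishes almost everywhere on $\{f=0\}$. For such $u$, the cone
$$
\{(\langle f,x\rangle,\langle u,x\rangle):x\in H_+\}\subset\mathbb R^2
$$
is closed, being an injective linear image of $\Gamma_{\operatorname{span}\{f,u\}}$. It does not contain $(0,1)$.

If the set $\{u>nf\}$ had positive measure for every $n$, the functions $x=f1_{\{u>nf\}}$ would satisfy $\langle u,x\rangle>n\langle f,x\rangle>0$. Then $(0,1)$ would lie in the closure of the cone, which is impossible. The same argument applies to $-u$, so $u/f$ is essentially bounded on $\{f>0\}$. Thus $u\mapsto u/f$ maps $E$ isometrically onto a closed subspace of $L^2(f^2\,d\nu)$ consisting of bounded functions. This contradicts Lemma 2.2.

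Hence $W=\operatorname{span}(V\cap H_+)$ is finite-dimensional. The cone $\Gamma_W$ and all its orthogonal projections $\Gamma_U$, $U\subset W$, are closed. By Lemma 2.1, $\Gamma_W$ is finitely generated. So is its dual cone $W\cap H_+=V\cap H_+$. $\square$

**Theorem 3.4.** *Let $H=L^2(\nu)$ and $C=H_+$, and suppose that $T(H_+)$ contains no infinite-dimensional linear subspace. The following are equivalent:*

1. *$(H_+,T)$ has property* (M);
2. *$(H_+,T)$ has property* (S);
3. *the cone $T(H_+)$ is finitely generated.*

*If $T(H)\ne X$, they are also equivalent to* (CQ).

The hypothesis holds if $T$ has finite rank. It also holds if $T$ is injective, or is a positive operator into a Banach lattice, since $T(H_+)$ then has lineality space $\{0\}$.

*Proof.* We know that (1) implies (2), and the last assertion follows from Theorem 3.1. Since $T$ is injective on $V$ and $T(H_+)=T(\Gamma_V)$, we may replace $T(H_+)$ by $\Gamma=\Gamma_V$ both in the hypothesis and in (3).

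Assume (2). By Theorem 3.1, every guide converges strongly. By Lemma 3.2, $\Gamma$ is closed. By Lemma 3.3, its dual cone in $V$ has finitely many generators $f_1,\dots,f_l$. The bipolar theorem gives
$$
\Gamma=\{y\in V:\langle f_i,y\rangle\ge0\text{ for }1\le i\le l\}.
$$
So the lineality space of $\Gamma$ has finite codimension in $V$. It is finite-dimensional by hypothesis. Hence $V$ is finite-dimensional and $\Gamma$ is finitely generated.

Assume (3), and let $\{x_n\}$ be an orbit of a consistent maximal monotone operator. It is bounded, and by Lemma 2.4 it suffices to find a strongly convergent subsequence.

The space $V=\Gamma-\Gamma$ is finite-dimensional. Use an orthonormal basis $a=(a_1,\dots,a_m)$ to identify it with $\mathbb R^m$. Then
$$
\Gamma=\Bigl\{\int xa\,d\nu:x\in H_+\Bigr\}.
$$
If a linear inequality $s\cdot\xi\ge0$ holds on $\Gamma$, then $s\cdot a\ge0$ almost everywhere. Finitely many such inequalities define $\Gamma$, so $a(\omega)\in\Gamma$ for almost every $\omega$.

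Write $\lambda_nT^*u_n=s_n\cdot a$ with $s_n\in\mathbb R^m$. Define functions on $[0,\infty)\times\mathbb R^m$ by
$$
h_1(t,\xi)=t,\qquad h_{n+1}(t,\xi)=\alpha_nh_n(t,\xi)+(1-\alpha_n)\bigl(h_n(t,\xi)-s_n\cdot\xi\bigr)^+.
$$
By induction, each $h_n$ is nonnegative and sublinear, and
$$
h_n(0,\xi)\le h_n(t,\xi)\le t+h_n(0,\xi),\qquad x_n(\omega)=h_n(x_1(\omega),a(\omega)).
$$
A sublinear function is a supremum of linear ones. Hence, for every $x\in H_+$,
$$
h_n\Bigl(0,\int xa\,d\nu\Bigr)\le\int x\,h_n(0,a)\,d\nu\le\langle x,x_n\rangle.
$$
So the functions $h_n(0,\cdot)$ are uniformly bounded on a finite set of generators of $\Gamma$.

By Carathéodory's theorem, each $\xi\in\Gamma$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so the coefficients are bounded by a fixed multiple of $|\xi|$. Sublinearity now gives a constant $M$, independent of $n$, such that
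$$
0\le h_n(t,\xi)\le t+M|\xi|\quad\text{on }[0,\infty)\times\Gamma. \tag{3.7}
$$

The cone $[0,\infty)\times\Gamma$ is the union of the relative interiors of its finitely many faces [18, Theorems 18.2 and 19.1]. On a relatively open convex set in finite dimensions, a pointwise bounded sequence of convex functions has a pointwise convergent subsequence [18, Theorem 10.9]. Treating the faces in turn, we obtain a subsequence of $\{h_n\}$ which converges at every point of $[0,\infty)\times\Gamma$.

The corresponding subsequence of $\{x_n\}$ converges almost everywhere. By (3.7), it is dominated by $x_1+M|a|\in L^2(\nu)$, so it converges strongly. This proves (1). $\square$

Our second construction of guides uses the curve from Hundal's example [13]. It applies to arbitrary $H$ and $C$.

**Lemma 3.5.** *Suppose that a sequence $\{p_j\}\subset C$ converges weakly, but not strongly, to $p$, and that $P_N(p_j-p)\to0$. Then some guide for $(C,N)$ does not converge strongly.*

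*Proof.* We may assume that $\|p_j-p\|\to\rho>0$. Given any positive numbers $\sigma_j$, we can pass to a subsequence and find orthonormal vectors $e_j\in V$ with
$$
\|p_j-p-\rho e_j\|\le\sigma_j.
$$
Indeed, once $e_1,\dots,e_{j-1}$ are chosen, the distance from $p_i-p$ to $V\cap\{e_1,\dots,e_{j-1}\}^\perp$ tends to zero as $i\to\infty$.

For integers $j\ge1$ and $0\le s<1$, put
$$
\begin{aligned}
\gamma(j+s)&=p+\tfrac12\cos(\pi s/2)(p_j-p)+\tfrac12\sin(\pi s/2)(p_{j+1}-p),\\
\hat\gamma(j+s)&=p+\tfrac\rho2\cos(\pi s/2)e_j+\tfrac\rho2\sin(\pi s/2)e_{j+1}.
\end{aligned}
$$
The curve $\gamma$ lies in $C$ by convexity. Let $t_k=\sum_{i=1}^k1/i$, $q_k=\gamma(t_k)$ and $\hat q_k=\hat\gamma(t_k)$. Every bounded interval contains only finitely many $t_k$, so the $\sigma_j$ can be chosen to ensure that $\|q_k-\hat q_k\|\le2^{-k}$. Then $q_k\rightharpoonup p$ and $\|q_k-p\|\to\rho/2$, so $\{q_k\}$ does not converge strongly.

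Put $\hat\ell_k(x)=\|x-\hat q_{k+1}\|^2-\|x-\hat q_k\|^2$. For fixed $t'$, the inner product $\langle\hat\gamma(t)-p,\hat\gamma(t')-p\rangle$ is nondecreasing in $t\le t'$. Hence $\hat\ell_k(\hat q_j)\le0$ for $j>k$. Since $\hat\gamma$ is Lipschitz, $\hat\ell_k(\hat q_k)=O(k^{-2})$. It follows that there is a constant $M$ with
$$
\hat\ell_k(q_j)\le Mk^{-2}\qquad(j\ge k).
$$
The function $\hat\ell_k$ is affine, and it is constant on cosets of $N$ because $\hat q_{k+1}-\hat q_k\in V$. So the same bound holds on $K_k+N$. Finally, $|\ell_k(x)-\hat\ell_k(x)|\le M'2^{-k}(1+\|x\|)$ for a constant $M'$. This proves (2.4). $\square$

**Theorem 3.6.**

1. *Suppose that $\ker T$ is finite-dimensional. Then each of* (M) *and* (S) *holds if and only if $C$ is boundedly compact.*
2. *Suppose that $H=L^2(\nu)$, $C=H_+$ and $V\cap H_+=\{0\}$. Then each of* (M) *and* (S) *holds if and only if the set $S_h=\{v\in V:v\le h\}$ is compact for every $h\in H_+$.*

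*In both cases, if $T(H)\ne X$, the same condition characterises* (CQ).

*Proof.* (1) If $C$ is boundedly compact, (M) follows from Lemma 2.4. Otherwise, $C$ contains a sequence which converges weakly but not strongly. Since $P_N$ has finite rank, Lemma 3.5 applies, and (S) fails by Theorem 3.1.

(2) Assume (S). If a sequence $v_j\in S_h$ converged weakly but not strongly, Lemma 3.5 would apply to $p_j=h-v_j$, contrary to Theorem 3.1. So $S_h$ is boundedly compact. Suppose that $v_j\in S_h$ and $\|v_j\|\to\infty$. The vectors $v_j/\|v_j\|$ eventually lie in $S_h$, so a subsequence converges to a unit vector $v\in V$ with $v\le0$. This contradicts $V\cap H_+=\{0\}$. Thus $S_h$ is compact.

Conversely, suppose that every $S_h$ is compact. There is a constant $M$ such that
$$
\|v\|\le M\|v^+\|\qquad(v\in V). \tag{3.8}
$$
Otherwise, we could choose $v_j\in V$ with $\|v_j\|=j$ and $\|v_j^+\|\le2^{-j}$, and $S_h$ would be unbounded for $h=\sum_jv_j^+$.

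Let $\{x_n\}$ be an orbit of a consistent maximal monotone operator. As in [6, Lemma 3.6], we split off a monotone part. Put
$$
v_n=\sum_{i<n}(1-\alpha_i)\lambda_iT^*u_i\in V,\qquad y_n=x_n+v_n.
$$
Since $z_n\ge x_n-\lambda_nT^*u_n$, the sequence $\{y_n\}$ is pointwise nondecreasing, and $y_1=x_1\ge0$. Hence $-v_n\le x_n$, and (3.8) shows that $\{v_n\}$ is bounded. Therefore $\{y_n\}$ is bounded and increases in norm to some $h\in H_+$. As $v_n\le y_n\le h$, the sequence $\{v_n\}$ lies in the compact set $S_h$. So $x_n=y_n-v_n$ has a strongly convergent subsequence, and Lemma 2.4 gives (M).

The assertion about (CQ) follows from Theorem 3.1. $\square$

We finish with consequences for measurement operators of the kinds met in applications.

**Corollary 3.7.** *Let $\Omega\subset\mathbb R^d$ be open and connected, $H=L^2(\Omega)$ and $Tx=(\langle a_i,x\rangle)_{i=1}^m$, where $a_1,\dots,a_m\in H$ are linearly independent. Give $\mathbb R^m$ any smooth, strictly convex norm.*

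1. *If the $a_i$ are simple functions, then $(H_+,T)$ has property* (M).
2. *If $m\ge2$ and the $a_i$ are real-analytic, then each of* (M) *and* (S) *holds for $(H_+,T)$ if and only if their span contains no nonzero nonnegative function.*

*Proof.* We apply Theorem 3.4. In (1), $T(H_+)$ is generated by the finitely many values which $(a_1,\dots,a_m)$ takes on sets of positive measure.

In (2), suppose first that the span contains no nonzero nonnegative function. Then $T(H_+)$ is a dense convex subset of $\mathbb R^m$, so it equals $\mathbb R^m$ and is finitely generated.

Suppose instead that the span contains such a function $f$. By analyticity, $f>0$ almost everywhere. Choose $u$ in the span which is not a multiple of $f$. If $T(H_+)$ were generated by $Tp_1,\dots,Tp_l$ with $p_i\in H_+\setminus\{0\}$, we could put
$$
c=\max_i\frac{\langle u,p_i\rangle}{\langle f,p_i\rangle}.
$$
Then $\langle cf-u,x\rangle\ge0$ for all $x\in H_+$, with equality for some $p_i$. So $cf-u$ is nonnegative and vanishes on a set of positive measure. Being analytic, it vanishes identically, a contradiction. $\square$

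For example, take $\Omega=(0,1)$, $a_1=1$, $a_2(t)=t$ and the Euclidean norm. With $\alpha_n=0$ and $\mu_n=1$, iteration (1.1) for $B=\partial g$ is the projected gradient method for $\Phi\circ T$, where $\Phi$ is the Moreau envelope of $g$. Hence there is a convex function $\Phi$ of two real variables, with $1$-Lipschitz gradient, such that
$$
\Phi\Bigl(\int_0^1x(t)\,dt,\ \int_0^1tx(t)\,dt\Bigr)
$$
attains its minimum over $x\ge0$, but for every constant step $0<\lambda<2/\|T\|^2$ some projected gradient sequence fails to converge in norm.

**Corollary 3.8.** *Let $T$ be compact and of infinite rank. Suppose that either*

1. *$H=L^2(\nu)$, $C=H_+$ and $T$ is a positive operator into a Banach lattice $X$; or*
2. *$T$ is injective and $C$ is not boundedly compact.*

*Then there is a compact convex set $D\subset X$ with $C\cap T^{-1}D\ne\emptyset$ such that, for every $0<\lambda<2/\|T\|^2$, the CQ algorithm*
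$$
x_{n+1}=P_C\bigl(x_n-\lambda T^*J_X(Tx_n-P_DTx_n)\bigr)
$$
*fails to converge strongly for all $x_1$ in a nonempty relatively open subset of $C$.*

*Proof.* A compact operator of infinite rank is not surjective. In case (1), $T(H_+)$ spans an infinite-dimensional space and so is not finitely generated. Thus (S) fails, by Theorem 3.4 in case (1) and Theorem 3.6 in case (2). Apply Theorem 3.1. The set $D$ constructed there is compact because $T$ is compact. $\square$

This covers the Radon transform on $L^2$ of a disc, under either of the constraints $x\ge0$ and $0\le x\le1$. When $X$ is uniformly convex, the shrinking projection algorithm converges strongly on these same problems by Theorem 1.1.

**Remark 3.9.** The hypothesis of Theorem 3.4 cannot be removed. Consider the following operators into $\ell^2$, where the $r_j$ are the Rademacher functions:
$$
T_1x=(x_{2j-1}-x_{2j})_j\quad(x\in\ell^2),\qquad T_2x=(\langle r_j,x\rangle)_j\quad(x\in L^2(0,1)).
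$$
Both map the positive cone onto $\ell^2$. For $T_2$, this follows because $v+|v|\ge0$ and, by symmetry, $T_2|v|=0$ for every $v$ in the closed span of the $r_j$. Both satisfy $V\cap H_+=\{0\}$.

For $T_1$, each $S_h$ is a closed subset of a Hilbert cube, so (M) holds by Theorem 3.6. For $T_2$, the set $S_1$ contains every $r_j$, so (S) fails.

When $T(H_+)$ contains an infinite-dimensional subspace and $V\cap H_+\ne\{0\}$, Theorem 3.1 still characterises (S), and Lemmas 3.3 and 3.5 give necessary conditions. We do not have a more explicit criterion in that case.

**Remark 3.10.** The assumption $T(H)\ne X$ cannot be removed from the assertion about (CQ) in Theorem 3.1. Let $C=X=H$ be infinite-dimensional and $T=I$. Along every orbit of $\partial\iota_D$, the distance to $D$ decreases geometrically, so the steps are summable and (CQ) holds. However, (S) fails by Theorem 3.6.
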